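# Sampling under the Polyak–Łojasiewicz and Poincaré conditions: The cost of a cold start

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, $m$-strongly log-concave target on $\mathbb R^p$, Langevin algorithms reach a $\mathsf W_2$-error of $\varepsilon\sqrt{p/m}$ in a number of iterations independent of $p$. We show that no algorithm keeps this property when strong convexity is replaced by the Polyak–Łojasiewicz condition together with the Poincaré inequality. Let the condition number $\kappa$ be bounded away from one and at most $\exp(c\sqrt{p/\log p})$. For a small constant $\varepsilon$, every randomized algorithm needs at least of order $\kappa p/(\log p\,\log^2 2\kappa)$ queries, even if it knows the minimizer and observes all derivatives. The same holds for total variation error below $0.9$. Combined with recent upper bounds, this identifies the complexity as $(\kappa p)^{1+o(1)}$. We also prove that polynomially many parallel queries need of order $p/\log p$ rounds. Finally, for $\kappa$ above a universal constant, we determine the exponent of $p$ along the Latała–Oleszkiewicz scale, from the Poincaré to the log-Sobolev inequality.

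## 1 Introduction

The cost of sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^p$ is best understood when $f$ is $M$-smooth and $m$-strongly convex. In that case, Langevin Monte Carlo and its randomized midpoint variants (Shen and Lee, 2019) come with explicit guarantees. Yu, Karagulyan and Dalalyan (2023) bound the number of iterations that these methods, started at the minimizer, need to reach the error $\varepsilon\sqrt{p/m}$. Their bounds depend only on $\varepsilon$ and $\kappa=M/m$.

In their final section, these authors suggest replacing strong convexity by two of its consequences: the Polyak–Łojasiewicz (PL) condition on $f$ and the Poincaré inequality for $\pi$. The first makes gradient descent converge geometrically, and the second does the same for the Langevin diffusion. They state that their results change little under this replacement.

Known guarantees under the Poincaré inequality, however, are proportional to the initial Rényi divergence, which is typically of order $p$ (Chewi et al., 2022; Chen et al., 2022). This factor has recently become the main term. Following OpenAI (2026), Guo et al. (2026) and Zou and Wang (2026) showed that $p^{o(1)}$ queries suffice at fixed condition number and accuracy, both under a log-Sobolev inequality and under a Poincaré inequality with a warm start. Guo et al. ask for better initializations in the Poincaré case.

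We prove that the factor $p$ cannot be avoided, even under the PL condition. Our contributions are the following.

- We first consider any fixed $\kappa>1$. Theorem 1 shows that an algorithm making $N$ queries needs of order $p/\log(pN)$ rounds of adaptivity.
- Our main result, Theorem 2, gives the lower bound $\kappa p$ up to logarithms, for $\kappa$ bounded away from one and at most $\exp(c\sqrt{p/\log p})$. It rules out both dimension-free sampling and acceleration in $\kappa$.
- Theorem 3 gives the lower bound $\kappa p^{1-\beta}$, up to logarithms, under the Latała–Oleszkiewicz inequality with exponent $\beta\in[0,1]$. It holds in the same range, with $\kappa$ above a universal constant.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbf I$ for the identity matrix. The total variation and Wasserstein-2 distances are $\mathsf{TV}$ and $\mathsf W_2$. We set $\mathcal E(F)=\int\|\nabla F\|^2d\pi$. Test functions $F$ are bounded and locally Lipschitz. The letter $C$ denotes universal constants that may change from line to line. Throughout, $p\ge2$.

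## 2 Understanding the obstruction: a fixed condition number

Let $0<m\le M$ and $\kappa=M/m$. We work under two assumptions.

**Assumption 1.** The function $f$ is of class $C^2$, its unique minimizer is the origin, $f(0)=0$, and
$$-M\mathbf I\preccurlyeq\nabla^2f(\theta)\preccurlyeq M\mathbf I,\qquad \|\nabla f(\theta)\|^2\ge2mf(\theta),\qquad\forall\theta\in\mathbb R^p .$$

**Assumption 2.** For every test function $F$, $\operatorname{Var}_\pi(F)\le\mathcal E(F)/m$.

The PL condition implies quadratic growth (Karimi et al., 2016), so that
$$\tfrac m2\|\theta\|^2\le f(\theta)\le\tfrac M2\|\theta\|^2 .\tag{1}$$
In particular, the target is a known Gaussian when $\kappa=1$.

An algorithm knows $p$, $m$ and $M$, and may use arbitrary randomization and computation. A *query* at $\theta$ returns $f(\theta)$ and all derivatives of $f$ that exist at $\theta$. A *round* is a set of queries chosen using only the answers from earlier rounds. We denote by $\nu$ the law of the output, and we say that the algorithm *$c$-fails* on $f$ if
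$$\mathsf{TV}(\nu,\pi)\ge0.9\qquad\text{and}\qquad\mathsf W_2(\nu,\pi)\ge c\sqrt{p/m}.$$

Here is an informal description of the hard targets. Start from a standard Gaussian and reserve a small fraction of the coordinates for blocks of dimension $k\asymp\log p$. Block $i$ has a secret direction $u_i$, along which the potential has a deep well. A query made without knowledge of $u_i$ detects this well with polynomially small probability. Once block $i-1$ lies in its own well, a gate opens and a force pushes block $i$ along $u_i$. Almost all the mass of $\pi$ has every block in its well.

The first block that is outside its well is always being pushed into it. There is therefore no bottleneck, and the Poincaré constant stays bounded. Yet an algorithm learns only one new direction per round.

It remains to enforce the PL condition. A Gaussian has almost no mass within distance $\sqrt p/6$ of its mode, so we can switch the construction off there. Outside that ball, the gradient of the quadratic term dominates all the forces that we have added.

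This leads to the following result, proved in Appendix A.

**Theorem 1.** *For every $\kappa_0>1$ there is $c>0$ with the following property. Let $\kappa\ge\kappa_0$, $p\ge1/c$ and $N\ge1$. Every algorithm that makes at most $N$ queries, in at most*
$$c\,p/\log(pN)$$
*rounds, $c$-fails on some $f\in C^\infty$ satisfying Assumptions 1 and 2.*

Under a log-Sobolev inequality, polylogarithmically many rounds of polynomial size suffice at fixed $\kappa$ (Anari et al., 2024). Zhou et al. (2025) obtained nearly linear lower bounds on rounds for log-concave targets, but at exponentially small error. At constant accuracy, with fixed $\kappa$ and a known minimizer, the published query lower bounds we know of grow more slowly than any power of $p$ (Chewi et al., 2024; Zou and Wang, 2026).

Revealing hidden directions one at a time is a classical device in optimization (Nemirovski, 1994; Carmon et al., 2020). A bounded relaxation time together with a linear mixing time is familiar from the East model (Aldous and Diaconis, 2002). The difficulty here is to obtain both from one smooth PL potential.

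## 3 Lower bound for a general condition number

To gain a factor $\kappa$, we let an open gate produce a force only inside a cone around $u_i$ that occupies a fraction of order $1/\kappa$ of the sphere. The diffusion finds this cone in time of order $\kappa/M$, and an algorithm needs of order $\kappa$ queries to find it. This cost is paid once per block.

**Theorem 2.** *For every $\kappa_0>1$ there is $c\in(0,1/2)$ with the following property. Let $\kappa\ge\kappa_0$ satisfy $\log p\,\log^2(2\kappa)\le cp$. Every algorithm whose expected number of queries on each admissible potential is at most*
$$\frac{c\,\kappa p}{\log p\,\log^2(2\kappa)}$$
*$c$-fails on some $f\in C^\infty$ satisfying Assumptions 1 and 2.*

Before discussing this bound, we check that it is nearly attained. Let $S(p,\eta)$ be the expected number of first-order queries needed to sample, within total variation $\eta$, from any potential with known minimizer and Hessian between $\mathbf I$ and $2\mathbf I$. The next statement follows from the analysis of the proximal sampler by Chen et al. (2022).

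**Proposition 1.** *Let $\varepsilon\in(0,1/2]$ and $\Lambda=\log(\kappa p/\varepsilon)$. Under Assumptions 1 and 2, one can ensure $\mathsf{TV}(\nu,\pi)\le\varepsilon$ and $\mathsf W_2(\nu,\pi)\le\varepsilon\sqrt{p/m}$ with an expected number of first-order queries at most*
$$C\kappa p\,\Lambda^2\big(S(p,e^{-C\Lambda})+\Lambda\big).$$

The subpolynomial sampler of OpenAI (2026), in the form given by Guo et al. (2026) for arbitrary accuracy, yields
$$S(p,\eta)\le C_\gamma\,(p/\eta)^\gamma\qquad\text{for every }\gamma>0.\tag{2}$$
We use (2) only for upper bounds.

**Corollary 1.** *Fix $\kappa_0>1$ and $\varepsilon\in(0,c)$, and let $\kappa$ range as in Theorem 2. Under Assumptions 1 and 2, the optimal expected number of queries is*
$$(\kappa p)^{1+o(1)},\qquad p\to\infty,$$
*for each of the criteria $\mathsf W_2\le\varepsilon\sqrt{p/m}$ and $\mathsf{TV}\le\varepsilon$.*

The dimension-free iteration counts of Yu et al. (2023) therefore do not extend to this class, for the randomized midpoint method or for any other. One may instead read their remark as allowing the initial Wasserstein error to be replaced by a $\chi^2$-divergence. The logarithm of that divergence then enters the iteration count, and the next corollary shows that it must. We write $\mathsf{FI}(\nu\|\pi)=\int\|\nabla\log(d\nu/d\pi)\|^2d\nu$.

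**Corollary 2.** *There is a universal $c>0$ with the following property. Let $\kappa\ge2$, and let $\Delta\in[2,p]$ be an integer with $\log\Delta\,\log^2(2\kappa)\le c\Delta$. There is a Gaussian law $\nu_0$, known to the algorithm, such that every algorithm making at most*
$$\frac{c\,\kappa\Delta}{\log\Delta\,\log^2(2\kappa)}$$
*queries in expectation has $\mathsf{TV}(\nu,\pi)\ge0.9$ and $\mathsf{FI}(\nu\|\pi)\ge3m$ on some target satisfying Assumptions 1 and 2 and $|\log(d\nu_0/d\pi)|\le\Delta$.*

Taking $m=\varepsilon^2$, we see that reaching Fisher information $\varepsilon^2$ costs at least $M\Delta/\varepsilon^2$ queries in this range, up to logarithms. Chewi et al. (2023) proved lower bounds for this criterion when $\varepsilon^2$ is of order $Mp$, and when the initial divergence is constant. Their second construction hides mass in one of many locations, and our cones play the same role.

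Theorem 2 also has limitations. The hard targets are not log-concave, and the upper and lower bounds differ by a subpolynomial factor.

The main step of the proof is a Poincaré inequality whose constant does not grow with the number of blocks. Its mechanism is short. Let $K$ be the set on which every block is in its well, and let $E_i$ be the set on which block $i-1$ is in its well and block $i$ is not. Since gate $i$ is open on $E_i$, an inequality in block $i$ alone gives
$$\int_{E_i}F^2d\pi\le CB\int\|\nabla_iF\|^2d\pi+\epsilon\int F^2d\pi ,$$
where $B$ is the time needed to find one cone and $\epsilon$ is polynomially small.

The sets $E_i$ cover the complement of $K$. The gradients $\nabla_i$ involve disjoint coordinates, so summing these inequalities costs $CB\,\mathcal E(F)$ only once. On $K$, the potential is strongly convex and the usual Poincaré inequality applies. Thus the waiting times add up for an algorithm, whereas the Poincaré constant sees only the largest of them.

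## 4 Lower bound between the Poincaré and log-Sobolev inequalities

The same potentials are hard under the inequalities of Latała and Oleszkiewicz (2000). Let $\beta\in[0,1]$.

**Assumption 3.** For every test function $F$ and every $q\in[1,2)$,
$$\int F^2d\pi-\Big(\int|F|^qd\pi\Big)^{2/q}\le\frac{(2-q)^\beta}{m}\,\mathcal E(F).$$

For $\beta=0$ this is Assumption 2. For $\beta=1$ it is equivalent to the log-Sobolev inequality.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $\beta\in[0,1]$, $\kappa\ge C$ and $\log p\,\log^2(2\kappa)\le cp$. Every algorithm whose expected number of queries on each admissible potential is at most*
$$\frac{c\,\kappa\,p^{1-\beta}}{\log p\,\log^2(2\kappa)}$$
*$c$-fails on some $f\in C^\infty$ satisfying Assumptions 1 and 3. Conversely, under these assumptions Proposition 1 holds with $\kappa p$ replaced by $\kappa p^{1-\beta}$ in the leading factor.*

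For $\beta=1$, Langevin Monte Carlo reaches the error $\varepsilon\sqrt{p/m}$ in a dimension-free number of steps. This follows from Vempala and Wibisono (2019), (1) and Talagrand's inequality. Hence the log-Sobolev inequality is the only member of this scale that permits dimension-free guarantees for all $\kappa$. The query complexity at that endpoint is studied by Zhou and Suzuki (2026), and we claim no priority for it.

## 5 Discussion of assumptions and outlook

Table 1 summarizes the dependence on the dimension.

| Assumption | Initial information | Queries | Source |
|---|---|---|---|
| Strong convexity or log-Sobolev | minimizer | $p^{o(1)}$ | OpenAI (2026); Guo et al. (2026) |
| Poincaré | warm start | $p^{o(1)}$ | Guo et al. (2026); Zou and Wang (2026) |
| PL and Assumption 3 | minimizer | $p^{1-\beta+o(1)}$ | Theorem 3 and (2) |
| PL and Poincaré | minimizer | $p^{1+o(1)}$ | Corollary 1 |

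*Table 1: Query complexity at fixed total variation accuracy and a fixed, sufficiently large $\kappa$. The last row holds for every $\kappa>1$.*

**The PL condition.** Up to a rescaling of the coordinates, our potentials satisfy $\|\nabla f(\theta)-\theta\|\le C\delta\|\theta\|$, where $\delta$ is an arbitrarily small constant. They are therefore very easy to minimize. Sampling is hard because of their behavior at distance of order $\sqrt p$ from the minimizer.

**Smoothness.** The lower bounds allow derivatives of every order, but only the Hessian is required to be bounded. We do not address classes with additional quantitative bounds on higher derivatives.

**Convexity.** The construction uses negative curvature to let a weak force move a block over a long distance. Our theorems make no claim about log-concave targets.

**Logarithmic factors.** The factor $\log p$ is the dimension used to hide one direction. We do not know whether it can be removed.

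## Appendix A. The proof of the lower bounds

Replacing $f$ by $f(\lambda\,\cdot)$ multiplies both $m$ and $M$ by $\lambda^2$ and preserves $c$-failure. For a given $\kappa$, we may therefore choose $M$ freely.

### A.1 The hard potentials

Let $\delta\in(0,\delta_0]$, where $\delta_0$ is a sufficiently small universal constant. The constants $C$ do not depend on $\delta$. The construction has a *guided* version, in which $\alpha=1$, and a *blind* version, in which $\alpha\ge2$. Choose $\sigma\ge1$ and an integer $k$, and assume that
$$p\ge\delta^{-7},\qquad\delta^{-3}\alpha^4\log p\le k\le\delta^2p.\tag{3}$$
Set
$$T=\lfloor\delta^2p/k\rfloor,\quad n=p-1-2T(k+1),\quad\ell=\delta\sqrt k/\alpha^2,\quad Q=\alpha e^{\alpha^2/2}.$$
Then $\delta^2p/2\le Tk\le\delta^2p$, $n\ge p/2$ and $\ell^2\ge\delta^{-1}\log p$.

**Coordinates.** Write $\theta=(w,z,y_1,\dots,y_{2T})$, with $w\in\mathbb R$, $z\in\mathbb R^n$ and $y_i\in\mathbb R^{k+1}$. The secret consists of a sign $\omega\in\{\pm1\}$ and unit vectors $u_1,\dots,u_{2T}\in\mathbb R^{k+1}$. Put $x_i=u_i^\top y_i$, $r_i=\|y_i-x_iu_i\|$ and
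$$v_i=\frac{x_i-\delta\sqrt{k+r_i^2}}{\sqrt k},\qquad s_i=x_i-\alpha\sqrt{\frac{1+r_i^2}{k}}.$$
Both are smooth concave functions of $y_i$, increasing in $x_i$ and decreasing in $r_i$. They satisfy
$$\|\nabla v_i\|^2\le\frac{1+\delta^2}k,\quad\|\nabla^2v_i\|\le\frac\delta k,\quad\|\nabla s_i\|^2\le2,\quad\|\nabla^2s_i\|\le\frac\alpha{\sqrt k}.\tag{4}$$

**Profiles.** We use four nonnegative, nondecreasing $C^\infty$ functions on $\mathbb R$. The first two are fixed and have bounded derivatives. The function $\psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\phi$ is bounded and satisfies $\phi'=1$ on $[-1,3]$.

The third function, $a$, vanishes on $(-\infty,0]$ and satisfies
$$a\le C/\delta,\quad a'\le2,\quad-\delta\le a''\le\tfrac32,\quad a''\le0\text{ on }[\tfrac32,\infty),\quad a'(v)\ge v-\delta\text{ for }v\le2.\tag{5}$$
To construct $a'$, take the piecewise linear function that is zero up to $\delta/3$, rises with slope $3/2$ to height $2$, stays there until $v=3$, and descends to zero with slope $-\delta$. Convolve it with a smooth probability density supported in $[-\delta/3,\delta/3]$.

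The fourth function, $g$, vanishes on $(-\infty,0]$ and satisfies
$$\begin{gathered}g\le20\delta k,\quad g'\le4\delta\sqrt k,\quad|g''|\le12\alpha^2,\quad g''\le0\text{ on }[\sqrt k,\infty),\\ g'(s)\ge\min(3\alpha^2s,\,4\delta\sqrt k)\quad\text{for }1/\alpha\le s\le3\sqrt k.\end{gathered}\tag{6}$$
To construct $g'$, take the piecewise linear function that is zero up to $1/(2\alpha)$, rises with slope $12\alpha^2$ to height $4\delta\sqrt k$, stays there until $4\sqrt k$, and returns to zero at $5\sqrt k$. Convolve it with a smooth probability density supported in $[-1/(4\alpha),1/(4\alpha)]$.

**The potential.** Set $b_i=4\delta k\,\phi(x_i/\sqrt k)$ in the guided version and $b_i=g(s_i)$ in the blind version. With the convention $v_0=2$, define
$$R_0=\sum_{i=1}^{2T}\big\{k\,a(v_i)+\psi(v_{i-1})\,b_i\big\}+\delta k\Big(1+\omega\sin\frac w{\sqrt p}\Big)\sum_{i=T+1}^{2T}\psi(v_i).\tag{7}$$
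The first sum contains the wells and the gated forces. The second displaces $w$ in the direction $\omega$ when the last $T$ blocks are in their wells. Finally, let $\xi(z)=\psi(4\|z\|/\sqrt n-1)$, let $\mathbf D=\operatorname{diag}(1/\sigma,1,\dots,1)$, and put
$$R=\xi R_0,\qquad f(\theta)=\tfrac12\|\mathbf D\theta\|^2-R(\mathbf D\theta).$$
This function is $C^\infty$. We denote by $\nu_0$ the Gaussian law with density proportional to $e^{-\|\mathbf D\theta\|^2/2}$, and we set
$$K=\{r_i\le\sqrt k+2\ell\text{ and }v_i\ge\tfrac32\text{ for all }i\},\qquad K_1=K\cap\{\|z\|\ge\sqrt n/2\}.$$
The set $K$ is convex.

### A.2 Some preliminary results

The next three propositions are proved in Appendix B. They hold for a sufficiently large universal constant $C_0$, with $\delta_0\le1/(8C_0)$ and
$$(M_0,B)=\begin{cases}(1+C_0\delta,\ \ell^{-2})&\text{in the guided version},\\(C_0\alpha^2,\ C_0Q/\alpha^2)&\text{in the blind version}.\end{cases}$$

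**Proposition 2 (Regularity).** *Assumption 1 holds with $M=M_0$ and $1/m=(1+C_0\delta)\sigma^2$. Moreover, $0\le R\le p/2$ and $\|\nabla R\|^2\le p/4$ everywhere, and $\nabla^2f\succcurlyeq(1-C\delta)\sigma^{-2}\mathbf I$ on $K$.*

**Proposition 3 (Functional inequalities).** *Assumption 2 holds with $1/m=(1+C_0\delta)(\sigma^2+8B)$. Assumption 3 holds with $1/m=C_0(\sigma^2+Bp^\beta)$.*

**Proposition 4 (Hardness).** *Suppose that, for every secret, an algorithm obeys the following budget with probability at least $0.999$:*

- *in the guided version, at most $T$ rounds and $N\le e^{\delta^2k/8}$ queries;*
- *in the blind version, at most $N=TQ/2000$ queries.*

*Then, for some secret, $\mathsf{TV}(\nu,\pi)\ge0.9$ and $\mathsf W_2(\nu,\pi)\ge\delta^3\sigma\sqrt p/20$.*

### A.3 Proofs of the theorems

**Proof of Theorem 1.** We use the guided version, for which $B\le\delta$. Choose $\delta$ so that $\kappa_1=(1+C_0\delta)^2(1+8\delta)\le\kappa_0$, and let $\sigma^2=\kappa/\kappa_1$. By Propositions 2 and 3, both assumptions hold with $M=M_0$ and $m=M_0/\kappa$. Moreover, $\sigma^2\ge1/(2m)$.

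Take $k=\lceil\delta^{-3}\log(pN)\rceil$. If the algorithm is allowed at least one round, then $\log(pN)\le cp$. Otherwise it makes no query, and we may set $N=1$. In both cases (3) holds for $c$ small enough in terms of $\delta$. We also have $N\le e^{\delta^2k/8}$ and $T\ge\delta^5p/(4\log(pN))$. Proposition 4 gives the claim. ∎

**Proof of the lower bound in Theorem 3.** Let $\delta=\delta_0$ and $\kappa'=\kappa p^{-\beta}$. In both cases below, we take
$$M=M_0,\qquad m=M_0/\kappa,\qquad\sigma^2=1/(2C_0m),$$
and arrange that $\sigma\ge1$ and $Bp^\beta\le\sigma^2$. Assumptions 1 and 3 then follow from Propositions 2 and 3.

Suppose first that $\kappa'\ge4e^2C_0^3$. Use the blind version, with $\alpha\ge2$ defined by $Q=\kappa'/(2C_0^3)$. Then $\sigma^2=Bp^\beta\ge1$ and $\alpha^2\le2\log\kappa$. The choice $k=\lceil\delta^{-3}\alpha^4\log p\rceil$ satisfies (3) for small $c$, and
$$TQ\ge\frac{\kappa'p}{C\log p\,\log^2(2\kappa)}.$$

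Suppose next that $\kappa'<4e^2C_0^3$. Use the guided version, with $k=\lceil\delta^{-3}\log p+\delta^{-2}p^\beta/\sigma^2\rceil$. Then $Bp^\beta\le\sigma^2$. Both $\sigma\ge1$ and (3) hold when $\kappa$ and $p$ exceed universal constants. Furthermore,
$$T\ge\frac p{C(\log p+1/\kappa')}\ge\frac{\kappa'p}{C\log p}.$$

In either case, for small $c$, Markov's inequality shows that the algorithm obeys the budget of Proposition 4, with $N=T$ in the guided version. That proposition gives the claim. ∎

**Proof of Theorem 2.** For $\kappa\ge C$, this is Theorem 3 with $\beta=0$. For $\kappa_0\le\kappa<C$, use the potentials from the proof of Theorem 1 with $N=p$. An algorithm with expected cost at most $T/1000$ makes at most $T$ queries with probability at least $0.999$. Proposition 4 applies, and $T\ge\delta^5p/(8\log p)$. ∎

**Proof of Corollary 2.** Take the potentials of Theorem 2 in dimension $\Delta$, with $\kappa_0=2$. They satisfy $|\log(d\nu_0/d\pi)|\le\Delta/2$ by Proposition 2, and $\nu_0$ does not depend on the secret.

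Add $p-\Delta$ independent $\mathcal N(0,1/M)$ coordinates to both laws. This preserves the assumptions and the density ratio. Each query to the enlarged potential can be answered with one query to the original one, and taking a marginal does not increase total variation. This proves the first bound. For the second, let $\varrho=d\nu/d\pi$. Then
$$\mathsf{TV}(\nu,\pi)^2\le1-\Big(\int\sqrt\varrho\,d\pi\Big)^2=\operatorname{Var}_\pi(\sqrt\varrho)\le\frac{\mathsf{FI}(\nu\|\pi)}{4m}.\qquad∎$$

## Appendix B. Proofs of the preliminary results

### B.1 Proof of Proposition 2

In both versions, $0\le b_i\le C\delta k$ and $\|\nabla b_i\|\le C\delta\sqrt k$. By (4) and (5), the gradient of $R_0$ in each block has norm at most $C\sqrt k$. Also, $|\partial_wR_0|\le\delta kT/\sqrt p$. Since $Tk\le\delta^2p$, we obtain
$$0\le R_0\le C\delta p,\qquad\|\nabla R_0\|\le C\delta\sqrt p.$$
We have $\|\nabla\xi\|\le C/\sqrt p$ and $\|\nabla^2\xi\|\le C/p$. Therefore,
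$$0\le R\le C\delta p,\qquad\|\nabla R\|\le C\delta\sqrt p,\qquad\|\nabla^2R-\xi\nabla^2R_0\|\le C\delta.\tag{8}$$

The function $R$ vanishes on the ball of radius $\sqrt p/6$. Thus $R(\theta)\le C\delta\|\theta\|^2$ and $\|\nabla R(\theta)\|\le C\delta\|\theta\|$ everywhere. It follows that $f>0$ away from the origin, and that
$$\|\nabla f(\theta)\|^2\ge\sigma^{-2}(1-C\delta)^2\|\mathbf D\theta\|^2\ge2\sigma^{-2}(1-C\delta)^2f(\theta).$$

We claim that, up to an error of norm $C\delta$, the matrix $\nabla^2R_0$ is block diagonal with blocks
$$\mathbf H_i=k\,a''(v_i)\nabla v_i\nabla v_i^\top+k\,a'(v_i)\nabla^2v_i+\psi(v_{i-1})\nabla^2b_i.$$
The other terms from the first sum in (7) are $b_i\nabla^2[\psi(v_{i-1})]$ and $\nabla[\psi(v_{i-1})]\nabla b_i^\top$, with their transposes. They form a block tridiagonal matrix whose blocks have norm at most $C\delta$. The second sum contributes at most $C\delta$ in the $(y,y)$ entries, $C\delta\sqrt{Tk/p}$ in the $(w,y)$ entries, and $\delta Tk/p$ in the $(w,w)$ entry. This proves the claim.

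In the guided version, $\|\nabla^2b_i\|\le C\delta$, so that $-C\delta\mathbf I\preccurlyeq\mathbf H_i\preccurlyeq(\frac32+C\delta)\mathbf I$. Together with (8), this gives $\|\mathbf I-\nabla^2R\|\le1+C\delta$. In the blind version, (4) and (6) give $\|\mathbf I-\nabla^2R\|\le C\alpha^2$. Since $\nabla^2f=\mathbf D(\mathbf I-\nabla^2R)\mathbf D$, the Hessian bound follows.

Whenever $r_i\le\sqrt k+2\ell$, we have
$$0\le x_i-s_i\le\alpha(1+3\ell/\sqrt k)\le\alpha+1/\alpha.\tag{9}$$
On $K$, therefore, $v_i\ge3/2$ and $s_i\ge\sqrt k$. The functions $v_i$ and $s_i$ are concave, so (5) and (6) give $\mathbf H_i\preccurlyeq C\delta\mathbf I$ in both versions. This proves the strong convexity on $K$. ∎

### B.2 Proof of Proposition 3

We need a one-dimensional lemma. Let $\rho$ be a positive, continuous, integrable function on an interval, and let $\tau<\tau'$ be two points of that interval. Define
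$$H(\rho)=\sup_{x<\tau'}\iint_{s<x<t<\tau'}\frac{\rho(s)}{\rho(t)}\,ds\,dt,\qquad\epsilon(\rho)=\frac{\int_{s<\tau}\rho}{\int_\tau^{\tau'}\rho}.$$

**Lemma 1.** *For every test function $F$,*
$$\int_{x<\tau}F^2\rho\le8H(\rho)\int(F')^2\rho+2\epsilon(\rho)\int F^2\rho.$$
*If $(\log\rho)'\ge\lambda>0$ below $\tau'$, then $H(\rho)\le\lambda^{-2}$ and $\epsilon(\rho)\le(e^{\lambda(\tau'-\tau)}-1)^{-1}$.*

*Proof.* For $t\in[\tau,\tau']$, the weighted Hardy inequality of Muckenhoupt (1972) gives $\int_{x<t}(F-F(t))^2\rho\le4H(\rho)\int(F')^2\rho$. Hence
$$\int_{x<\tau}F^2\rho\le8H(\rho)\int(F')^2\rho+2F(t)^2\int_{x<\tau}\rho.$$
Average over $t\in[\tau,\tau']$ with weight $\rho(t)$. The last two claims follow by integrating the inequality $\rho(s)/\rho(t)\le e^{-\lambda(t-s)}$, valid for $s<t\le\tau'$. ∎

**Step 1: the complement of $K_1$.** We prove that
$$\int_{K_1^c}F^2d\pi\le8B\,\mathcal E(F)+\frac1p\int F^2d\pi.\tag{10}$$
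The set $K_1^c$ is covered by $\{\|z\|<\sqrt n/2\}$, the sets $\{r_i>\sqrt k+2\ell\}$, and the sets
$$E_i=\{\|z\|\ge\sqrt n/2,\ r_i\le\sqrt k+2\ell,\ v_{i-1}\ge\tfrac32,\ v_i<\tfrac32\}.$$
Use polar coordinates for $z$ and for each $y_i-x_iu_i$. For each set in the cover, we apply Lemma 1 to the conditional density $\rho$ of one coordinate given all the others. In every case, we check that
$$H(\rho)\le B,\qquad\epsilon(\rho)\le2e^{-\ell^2}.\tag{11}$$

*The coordinate $\|z\|$.* Take $\tau=\sqrt n/2$ and $\tau'=\tau+\ell\le\frac34\sqrt n$. Since $R$ is nondecreasing in $\|z\|$, we have $(\log\rho)'(t)\ge(n-1)/t-t\ge\ell$ for $t\le\tau'$. This gives (11).

*The coordinate $-r_i$.* Take $\tau=-\sqrt k-2\ell$ and $\tau'=\tau+\ell$. All factors in (7) are nonnegative, so $R$ is nonincreasing in $r_i$. The logarithmic derivative in $-r_i$ is thus at least $r_i-(k-1)/r_i\ge\ell$ when $r_i\ge\sqrt k+\ell$. This gives (11).

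*The coordinate $x_i$.* Fix the other coordinates so that the first three conditions defining $E_i$ hold. These conditions do not involve $x_i$, and they imply $\xi=\psi(v_{i-1})=1$. Let $\tau$ and $\tau'$ be the values of $x_i$ at which $v_i=3/2$ and $v_i=2$. Since $\delta\sqrt{k+r_i^2}\le2\delta\sqrt k$, we have
$$\tfrac32\sqrt k\le\tau<\tau'=\tau+\tfrac12\sqrt k\le3\sqrt k.$$
By (5), $\sqrt k\,a'(v_i)\ge(x_i-3\delta\sqrt k)_+$ for $x_i\le\tau'$. The terms of (7) containing $\psi(v_i)$ are nondecreasing in $x_i$. Consequently,
$$(\log\rho)'(x)\ge\partial_{x_i}b_i-\min(x,3\delta\sqrt k),\qquad x\le\tau'.\tag{12}$$
In the guided version, the right-hand side is at least $\delta\sqrt k=\ell$, both on $[-\sqrt k,\tau']$ and below $-\sqrt k$. This gives (11).

In the blind version, put $\bar\alpha=\alpha+2/\alpha$. By (6) and (9), for $x\in[\bar\alpha,\tau']$,
$$\partial_{x_i}b_i\ge\min\big\{3\alpha+3\alpha^2(x-\bar\alpha),\,4\delta\sqrt k\big\}.$$
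It follows from (12) that $(\log\rho)'$ is at least $-x$ below $\bar\alpha$, at least $\alpha$ on $[\bar\alpha,\tau']$, and at least $\delta\sqrt k$ on $[\tau,\tau']$. Thus $\rho/\rho_0$ is nondecreasing below $\tau'$, where
$$\rho_0(x)=\begin{cases}e^{-x^2/2},&x\le\bar\alpha,\\e^{-\bar\alpha^2/2+\alpha(x-\bar\alpha)},&x>\bar\alpha.\end{cases}$$
This monotonicity yields $H(\rho)\le\sup_x\int_{-\infty}^x\rho_0\int_x^\infty\rho_0^{-1}$. We bound the product in three ranges.

- For $x\ge\bar\alpha$, it is at most $\big(\sqrt{2\pi}+\rho_0(x)/\alpha\big)/(\alpha\rho_0(x))\le Ce^{\bar\alpha^2/2}/\alpha$.
- For $0\le x\le\bar\alpha$, the same bound follows from $\int_0^{\bar\alpha}e^{t^2/2}dt\le2e^{\bar\alpha^2/2}/\bar\alpha$.
- For $x<0$, it exceeds its value at $0$ by at most $\int_{-\infty}^xe^{-t^2/2}dt\int_x^0e^{t^2/2}dt\le1$.

Since $\bar\alpha^2\le\alpha^2+5$, we get $H(\rho)\le CQ/\alpha^2\le B$.

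Next, $\tau\ge4\alpha$ gives $\rho_0(\tau)\ge1$. The monotonicity of $\rho/\rho_0$ then implies $\int_{x<\tau}\rho\le4\rho(\tau)$. On the upper half of $[\tau,\tau']$, we have $\rho\ge e^{\delta k/4}\rho(\tau)$. Therefore $\epsilon(\rho)\le16k^{-1/2}e^{-\delta k/4}\le e^{-\ell^2}$, and (11) holds in this case too.

We now integrate the $4T+1\le p$ resulting inequalities and add them. The derivatives are taken along mutually orthogonal unit vectors, so their squares sum to at most $\|\nabla F\|^2$. Since $4pe^{-\ell^2}\le1/p$, we obtain (10). Taking $F=1$ gives
$$\pi(K_1)\ge1-1/p.\tag{13}$$

**Step 2: the Poincaré inequality.** By Proposition 2, the law $\pi_K=\pi(\cdot\,|K)$ is strongly log-concave with convex support. It therefore satisfies (Bakry et al., 2014)
$$\operatorname{Var}_{\pi_K}(F)\le\frac{\sigma^2}{1-C\delta}\int\|\nabla F\|^2d\pi_K,\qquad\operatorname{Ent}_{\pi_K}(F^2)\le4\sigma^2\int\|\nabla F\|^2d\pi_K.\tag{14}$$
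Subtract a constant from $F$ so that $\int_KF\,d\pi=0$. Adding (10) to the first inequality, multiplied by $\pi(K)$, we find
$$(1-1/p)\int F^2d\pi\le\Big(\frac{\sigma^2}{1-C\delta}+8B\Big)\mathcal E(F).$$
Since $\operatorname{Var}_\pi(F)\le\int F^2d\pi$, the first claim follows.

**Step 3: functions with small support.** Let $\Theta=\sigma^2+Bp^\beta$. We show that
$$\pi(F\ne0)\le e^{-L}\ \text{ and }\ L\ge\tfrac13\quad\Longrightarrow\quad\int F^2d\pi\le C\Theta L^{-\beta}\mathcal E(F).\tag{15}$$
For any probability measure $\mu$, Jensen's inequality gives $\operatorname{Ent}_\mu(G^2)\ge\log(1/\mu(G\ne0))\int G^2d\mu$.

Suppose that $L\le p$. By (13), $\pi_K(F\ne0)\le e^{-L/2}$. Thus (14) gives $\int_KF^2d\pi\le8\sigma^2\mathcal E(F)/L$. Adding (10), we get $\int F^2d\pi\le C(B+\sigma^2/L)\mathcal E(F)$, which implies (15).

Suppose that $L>p$. Since $0\le R\le p/2$, we have $\nu_0(F\ne0)\le e^{-L/2}$. Apply the Gaussian log-Sobolev inequality, in the variable $\mathbf D\theta$, to $G=F\sqrt{d\pi/d\nu_0}$. Using $\|\nabla R\|^2\le p/4$, we obtain
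$$\frac L2\int F^2d\pi\le4\sigma^2\mathcal E(F)+\frac p4\int F^2d\pi.$$
Hence $\int F^2d\pi\le16\sigma^2\mathcal E(F)/L$, which again implies (15).

**Step 4: Assumption 3.** We use the capacity criterion of Barthe et al. (2006). It states that Assumption 3 holds with $1/m=C\Theta'$ if
$$\pi(A)\log^\beta\big(1+1/\pi(A)\big)\le\Theta'\,\mathcal E(F)$$
whenever $\mathbf 1_A\le F\le1$ and $\pi(F>0)\le1/2$.

Consider such a pair $(A,F)$ with $\pi(A)>0$. If $\pi(F>1/2)\le\sqrt{\pi(A)}$, apply (15) to $(F-1/2)_+$ with $L=\frac12\log(1/\pi(A))$. This gives the criterion with $\Theta'=C\Theta$. Otherwise, apply (15) to $F$ with $L=\log2$, which gives $\sqrt{\pi(A)}\le C\Theta\,\mathcal E(F)$. This also suffices, because $t\log(1+1/t)\le\sqrt t$. ∎

### B.3 Proof of Proposition 4

Draw $\omega,u_1,\dots,u_{2T}$ independently and uniformly.

**Step 1: a fixed query.** For a fixed $y_i\ne0$, the ratio $x_i/r_i$ has the law of $Z/\chi$. Here $Z$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $k$ degrees of freedom. For $t>0$, the Gaussian tail bound gives
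$$\mathbb P(Z\ge t\chi)\le\mathbb E\Big[\frac{e^{-t^2\chi^2/2}}{\sqrt{2\pi}\,t\chi}\Big]=\frac{(1+t^2)^{-(k-1)/2}}{\sqrt{2\pi}\,t}\,\mathbb E[\chi^{-1}]\le\frac{(1+t^2)^{-(k-1)/2}}{t\sqrt{2\pi(k-2)}}.$$
Take $t=\delta$ and $t=\alpha/\sqrt k$, and recall that $\alpha^4\le k$. For every fixed query, we obtain
$$\mathbb P(v_i\ge0)\le e^{-\delta^2k/4},\qquad\mathbb P(s_i\ge0)\le1/Q.\tag{16}$$
Both events are empty if $y_i=0$.

**Step 2: a simulated run.** For $0\le j\le T$, let $f^{(j)}$ be the potential obtained by keeping only the first $j$ terms of the first sum in (7) and deleting the second sum. It depends only on $u_1,\dots,u_j$. For $1\le i\le T$, formula (7) shows the following.

- If $v_l(\theta)<0$ for all $l\ge i$, then $f=f^{(i)}$ in a neighborhood of $\theta$.
- In the blind version, if also $s_i(\theta)<0$, then $f=f^{(i-1)}$ in a neighborhood of $\theta$.

We run the algorithm, with the same random seed, against a simulated oracle that works in phases $i=1,\dots,T$. In the guided version, phase $i$ is round $i$, and it is answered using $f^{(i)}$. In the blind version, phase $i$ is answered using $f^{(i-1)}$ until the first query with $s_i\ge0$. That query is answered using $f^{(i)}$ and ends the phase.

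The simulation stops with output $0$ if the algorithm requests more than $N$ queries, or requests a query after phase $T$. Its output $\vartheta'$ is independent of $(\omega,u_{2T})$.

Given the seed and $u_1,\dots,u_{i-1}$, the queries of phase $i$ form an initial segment of a fixed list of at most $N$ points. In the blind version, this is the list obtained by answering all of them with $f^{(i-1)}$. The list is independent of $u_i,\dots,u_{2T}$.

In both versions $N\le e^{\delta^2k/8}$; in the blind version this follows from (3). By (16), the probability that, for some $i\le T$ and $l\ge i$, a point of the $i$th list has $v_l\ge0$ is at most
$$2T^2Ne^{-\delta^2k/4}\le0.001.$$
Outside this event, the real and simulated answers agree until the simulation stops.

In the blind version, call a phase *short* if it ends within its first $Q/1000$ queries. By (16), each phase is short with probability at most $0.001$. By Markov's inequality, with probability at least $0.998$ fewer than $T/2$ phases are short. On that event, the $T$ phases cannot all end within $N=TQ/2000$ queries.

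The real run exceeds its budget with probability at most $0.001$. In both versions, its output $\vartheta$ therefore equals $\vartheta'$ with probability at least $0.996$. Using the independence of $\vartheta'$ and $(\omega,u_{2T})$, together with (16), we get
$$\mathbb P(\vartheta\in K)\le0.005,\qquad\mathbb P\big(\omega\,w(\vartheta)\le0\big)\ge0.49.$$
Thus $\nu(K)>0.05$ for a set of secrets of probability at most $0.1$, while $\nu(\omega w\le0)\ge1/4$ for a set of probability at least $0.32$. Some secret therefore satisfies
$$\nu(K)\le0.05,\qquad\nu(\omega w\le0)\ge1/4.\tag{17}$$

**Step 3: the distances.** Fix this secret. By (13) and (17), $\mathsf{TV}(\nu,\pi)\ge0.9$.

Let $t_0=\delta kT/(4\sqrt p)$, so that $\delta^3\sqrt p/8\le t_0\le\delta^3\sqrt p/4$. Under $\pi(\cdot\,|K_1)$, the density of $t=\omega w/\sigma$ has logarithmic derivative
$$-t+4t_0\cos(t/\sqrt p).$$
This is at least $t_0$ for all $t\le2t_0$, as one sees by treating $t\ge-\sqrt p/2$ and $t<-\sqrt p/2$ separately. Since $t_0^2\ge1/(64\delta)$, the last claim of Lemma 1 and (13) give $\pi(\omega w\ge\sigma t_0)\ge0.98$.

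By (17), under any coupling of $\nu$ and $\pi$, the first coordinates differ by at least $\sigma t_0$ with probability at least $0.23$. Hence $\mathsf W_2(\nu,\pi)\ge\sqrt{0.23}\,\sigma t_0\ge\delta^3\sigma\sqrt p/20$. ∎

## Appendix C. The proof of the upper bounds

We prove Proposition 1 and the converse part of Theorem 3 together. Let $h=1/(3M)$. From a point $X$, the proximal sampler draws $Y\sim\mathcal N(X,h\mathbf I)$ and then draws the next point from the potential
$$V(\theta)=f(\theta)+\|\theta-Y\|^2/(2h).$$
The Hessian of $V$ lies between $2M\mathbf I$ and $4M\mathbf I$, and the chain leaves $\pi$ invariant.

We use the following consequence of Chen et al. (2022). Under Assumption 3, if the initial Rényi divergence of order two is at most $\Delta\ge2$, then it falls below $\eta$ after
$$C\kappa\big(\Delta^{1-\beta}\log\Delta+\log(1/\eta)\big)$$
iterations.

Start from $\mathcal N(0,\mathbf I/M)$. By (1), the densities satisfy
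$$\mathcal N(0,\mathbf I/M)\le\kappa^{p/2}\pi\le\kappa^p\,\mathcal N(0,\mathbf I/m).\tag{18}$$
Let $\eta=e^{-C_1\Lambda}$, where $C_1$ is a large universal constant. After $J\le CC_1\kappa p^{1-\beta}\Lambda^2$ iterations, the exact chain is within total variation $\eta$ of $\pi$.

By invariance, the last bound in (18) applies to every iterate. Let $\varrho^2=Cp\log(1/\eta)/m$. Each iterate and each auxiliary point $Y$ then lies in the ball of radius $\varrho$, except with probability $\eta$. Moreover, $\int\|\theta\|^4d\pi\le C\varrho^4$.

The implemented algorithm stops and returns $0$ if any of these points leaves the ball. Otherwise, $O(\Lambda)$ gradient steps on $V$, started at $Y$, produce a point $\hat\theta$ with $\|\nabla V(\hat\theta)\|\le\eta\sqrt M$. The potential $V(\theta)-\nabla V(\hat\theta)^\top\theta$ has the known minimizer $\hat\theta$. By the log-Sobolev and Pinsker inequalities, its law is within total variation $\eta$ of the required one. After rescaling, we sample from it with error $\eta$ at expected cost $S(p,\eta)$.

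The output lies in the ball of radius $\varrho$ and satisfies $\mathsf{TV}(\nu,\pi)\le CJ\eta$. A maximal coupling and the Cauchy–Schwarz inequality give $\mathsf W_2^2(\nu,\pi)\le C\varrho^2\sqrt{J\eta}$. For $C_1$ large enough, these bounds are at most $\varepsilon$ and $\varepsilon^2p/m$, respectively. The expected number of queries is at most $J\,(S(p,\eta)+C\Lambda)$, as claimed. ∎
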